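# UNDISCOUNTED Q-LEARNING WITH KERNELS: A MAXIMUM PRINCIPLE AND ITS SHARP LIMIT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the kernel Q-learning algorithm of Barty, Girardeau, Roy and Strugarek over an infinite horizon. Its updates are not monotone. We construct kernels, intermediate between the Gaussian and Laplace kernels, for which the whole sequence of updates nevertheless obeys a maximum principle. This gives almost sure convergence without discounting, under on-policy drawings, including for deterministic dynamics. With bandwidths of order $k^{-b}$ and normalized steps $c/k$, the construction works whenever $c<2b$. The constant 2 is optimal: if $c>2b$, every smooth rapidly decreasing kernel diverges on some Lipschitz problem. The Gaussian kernel diverges on such a problem for every $c>0$. We apply the positive result to the mountain car task.

## 1. Introduction

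Many Markov Decision Problems have neither a final date nor a discount factor. A vehicle has to reach a goal in minimum time, or a plant has to be run at the lowest average cost. The Bellman operator of such a problem need not be a contraction. It does preserve order, and this is the basis of the convergence proof for Q-learning [WD92] on finite shortest path problems [Tsi94].

On a continuous state space, the usual way to retain order is to make each estimate an average of observed targets [Gor95]. This idea underlies kernel regression methods [OS02, OG02, Car14], interpolation [SS04], nearest neighbours [SX18, ZL23], quantization [KY23] and the recent Q-measure algorithm [Wan26]. These works assume a discount factor or an ergodicity condition.

Barty, Girardeau, Roy and Strugarek [BGRS06] proceed differently. At each step they add to the estimate one kernel, multiplied by the temporal difference, and they let the bandwidth tend to zero. They prove convergence for a finite horizon and a fixed law of drawings, under hypotheses that involve the iterates. Their numerical example, however, is an undiscounted minimum-time problem with on-policy drawings.

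Their update is of the semi-gradient type, which can diverge [Bai95]. Positive results for such updates concern on-policy evaluation [BKB22], or impose strong conditions on the features and the drawings [MMR08]; see [MM26] for a recent discussion. It has been argued that less generalization between states brings more stability [AKA19]. One might therefore expect a vanishing bandwidth to be enough, whatever the shape of the kernel.

We show that convergence depends both on that shape and on one constant. Let the bandwidth be of order $k^{-b}$ and the normalized step be $c/k$.

- If $c<2b$, an explicit kernel makes the algorithm converge on every continuous problem for which value iteration converges uniformly from every continuous starting point. The tuning depends only on an upper bound for the density of the drawings. Minimum-time problems with discontinuous values are also treated.
- If $c>2b$, every kernel in the Schwartz class diverges on some discounted Lipschitz problem.
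- The Gaussian kernel proposed in [BGRS06] diverges on such a problem for every $c>0$. So does every nonnegative smooth kernel with compact support.

To our knowledge, the first statement is the first convergence theorem for this algorithm with neither discount nor finite horizon.

Section 2 describes the algorithm and proves the three statements. Section 3 treats the mountain car task.

## 2. Theoretical Framework

### 2.1. The Q-learning formulation.

The state space is $S=[-1,1]^d$ and the control set $\mathbb U$ is finite. When control $u$ is applied at $x$ and the noise $W$ occurs, a cost $L(x,u,W)\in[-1,1]$ is paid and the state moves to $f(x,u,W)\in S$. All later costs are multiplied by $\beta(x,u,W)\in[0,1]$. These functions are Borel. The Bellman operator is

$$TQ(x,u)=\mathbb E\Big[L(x,u,W)+\beta(x,u,W)\min_{v\in\mathbb U}Q\big(f(x,u,W),v\big)\Big].$$

A constant $\beta<1$ gives a discounted problem. In a shortest path problem, $\beta$ equals 0 when the goal is reached and 1 otherwise. For the average cost, $\beta\equiv1$. In all cases $T$ preserves order, and

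$$T(Q+r)\le TQ+r,\qquad T(Q-r)\ge TQ-r\qquad\text{for constants } r\ge0. \tag{1}$$

We write $\|\cdot\|$ for the supremum norm.

### 2.2. Averaging and temporal-difference updates.

Given a target $Y$ observed at $X$, an averaging method adds $\rho K(X,x)(Y-Q(x))$ to $Q(x)$. This preserves order when $0\le\rho K\le 1$.

The method of [BGRS06] adds $\rho K(X,x)(Y-Q(X))$ instead. The estimate remains a sum of kernels, but raising $Q(X)$ now lowers the new value at neighbouring points. Since a single update does not preserve order, we shall study the total weight that an old target carries after all later updates.

### 2.3. Q-learning with kernels.

A *kernel* is a real Schwartz function $K$ on $\mathbb R^d$, even in each coordinate, with $\int K=1$. Its Fourier transform is $\widehat K(\xi)=\int e^{-i\xi\cdot x}K(x)dx$.

We handle the boundary by reflection. Let $\mathcal G$ be the group generated by the reflections in the faces of $S$. Functions and measures on $S$ are extended to $\mathbb R^d$ by $\mathcal G$-invariance. For a bandwidth $\eta_k$, put

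$$K^k(y,x)=\sum_{\sigma\in\mathcal G}K\Big(\frac{x-\sigma y}{\eta_k}\Big),\qquad K_k(x)=\eta_k^{-d}K(x/\eta_k).$$

**Algorithm 2.1.** *Start from $Q^0=0$. At step $k\ge1$:*

- *Draw at most $P$ triples $(X_i,U_i,W_i)$, where $P$ is fixed, and compute*
$$\Delta_i=L(X_i,U_i,W_i)+\beta(X_i,U_i,W_i)\min_vQ^{k-1}\big(f(X_i,U_i,W_i),v\big)-Q^{k-1}(X_i,U_i).$$
- *Set*
$$Q^k(x,u)=Q^{k-1}(x,u)+\rho_k\sum_i\Delta_i\,\mathbf 1_{\{U_i=u\}}K^k(X_i,x).$$

Let $\mathcal F_k$ be the history up to step $k$. We assume that there are $\mathcal F_{k-1}$-measurable functions $p_k$ and constants $0<\underline p\le p_k\le\overline p$ such that, for bounded Borel $F$,

$$\mathbb E\Big[\sum_iF(X_i,U_i,W_i)\,\Big|\,\mathcal F_{k-1}\Big]=\sum_u\int_Sp_k(x,u)\,\mathbb EF(x,u,W)\,dx. \tag{2}$$

The triples may form a trajectory. The functions $p_k$ need not be continuous or converge, so $\varepsilon$-greedy drawings are allowed. The schedule is

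$$\eta_k=\eta_1k^{-b},\quad 0<b<\frac1d,\qquad \alpha_k:=\overline p\,\rho_k\eta_k^d=\frac ck+O(k^{-2}),\quad c>0,\quad 0<\alpha_k\le\frac12. \tag{3}$$

Thus $\sum\rho_k\eta_k^d=\infty$ and $\sum\rho_k^2\eta_k^d<\infty$. We put $\kappa=c/b$, $\underline\pi=\underline p/\overline p$ and $\eta_0=\eta_1$.

**The kernels $H_a$.** For $0<a<1$, define

$$\Phi(z)=1+a\int_0^1(1-e^{-sz})s^{-1-a}ds,\qquad \widehat H_a(\xi)=\frac{e^{-|\xi|^2}}{\Phi(|\xi|^2)}. \tag{4}$$

On $[0,\infty)$ we have $\Phi\ge1$, and all derivatives of $\Phi$ of positive order are bounded. Hence $H_a$ is a kernel. Kummer's transformation gives the equivalent formula

$$\widehat H_a(\xi)=\Big(1+\sum_{l\ge1}\frac{|\xi|^{2l}}{(1-a)(2-a)\cdots(l-a)}\Big)^{-1}.$$

As $a\to0$ we recover the Gaussian kernel. As $a\to1$, after rescaling, we obtain the Laplace law, with transform $(1+|\xi|^2)^{-1}$. The function $e^{-z}/\Phi(z)$ is the Laplace transform of Darling's limit law for a heavy-tailed sum divided by its largest term [Dar52].

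**Unrolling the algorithm.** For any kernel, and $1\le k\le n$, put

$$w_{k,n}=\alpha_k\prod_{j=k+1}^n(1-\alpha_j),\qquad w_{0,n}=\prod_{j=1}^n(1-\alpha_j),\qquad \widehat\mu_{k,n}=\widehat K_k\prod_{j=k+1}^n\frac{1-\alpha_j\widehat K_j}{1-\alpha_j}.$$

Sums over $k$ run from 1 to $n$. We have $\int\mu_{k,n}=1$ and $w_{0,n}+\sum_kw_{k,n}=1$. An average $Z_n=\sum_kw_{k,n}y_k$ satisfies $Z_n=(1-\alpha_n)Z_{n-1}+\alpha_ny_n$. By (3),

$$w_{0,n}\le Cn^{-c},\qquad w_{k,n}\le Ck^{c-1}n^{-c},\qquad \sum_kw_{k,n}k^{-s}\le C_sn^{-s}\quad(0\le s<c). \tag{5}$$

Define the mean target

$$G^k=(1-p_k/\overline p)\,Q^{k-1}+(p_k/\overline p)\,TQ^{k-1}.$$

Let $\Xi^k(\cdot,u)$ be the measure $\overline p^{\,-1}\sum_i\Delta_i\mathbf 1_{\{U_i=u\}}\delta_{X_i}$ minus its conditional expectation. By (2), with convolution in the state variable,

$$Q^k=Q^{k-1}-\alpha_kK_k*Q^{k-1}+\alpha_kK_k*(G^k+\Xi^k).$$

Therefore

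$$Q^n=\sum_kw_{k,n}\,\mu_{k,n}*G^k+M^n,\qquad M^n=\sum_kw_{k,n}\,\mu_{k,n}*\Xi^k. \tag{6}$$

**Lemma 2.2.** *For any kernel, the functions $\eta_k^d\mu_{k,n}(\eta_k\,\cdot)$, $1\le k\le n$, form a bounded subset of the Schwartz space. In particular,*

$$\int|x|\,|\mu_{k,n}|\le C\eta_k,\qquad \int_{|x|\ge r}|\mu_{k,n}|\le C\min(1,\eta_k/r), \tag{7a}$$

$$\sum_{\sigma\in\mathcal G}|\mu_{k,n}(x-\sigma y)|\le C\eta_k^{-d}\big(1+|x-y|/\eta_k\big)^{-d-1}\qquad(x,y\in S). \tag{7b}$$

**Proof:** The transform of the rescaled function is

$$\widehat K(\xi)\prod_{j=k+1}^n\Big[1+\frac{\alpha_j}{1-\alpha_j}\Big(1-\widehat K\big((k/j)^b\xi\big)\Big)\Big]. \tag{8}$$

We have $|1-\widehat K(\xi)|\le C\min(1,|\xi|)$ and

$$\sum_{j>k}j^{-1}\min\big(1,(k/j)^b|\xi|\big)\le C\ln(2+|\xi|).$$

So every subproduct in (8) has modulus at most $(2+|\xi|)^C$. A derivative of positive order of the $j$-th factor is $O(j^{-1}(k/j)^b)$, and these bounds have a bounded sum over $j>k$. By Leibniz's rule, each derivative of the product grows at most polynomially, uniformly in $k$ and $n$. Multiplying by $\widehat K$ proves the first claim, and (7a) follows. For (7b), use decay of order $2d+2$ and $|x-\sigma y|\ge|x-y|$. □

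**Lemma 2.3.** *Let $N_n=1+\max_{k\le n}\|Q^k\|$ and $\nu=\min(c,1-bd)/3$. For any kernel,*

$$\mathbb P\big(\|M^n\|>n^{-\nu}N_{n-1}\big)\le Cn^{-2},$$

*where $C$ does not depend on $f$, $L$, $\beta$ or the law of $W$.*

**Proof:** We use Freedman's inequality [Fre75]. If a martingale starts at 0, has increments bounded by $B$ and has conditional variances of sum at most $V$, then its final value exceeds $t$ in modulus with probability at most $2\exp(-t^2/(2V+2Bt))$.

Fix $n$ and $l\ge0$. Let $M^{n,l}$ be the sum defining $M^n$, with its $k$-th term multiplied by $\mathbf 1_{\{N_{k-1}\le2^l\}}$. At step $k$ we have $|\Delta_i|\le2N_{k-1}$. By (2) and (7b), at a fixed $(x,u)$ this term is bounded by $C2^lw_{k,n}\eta_k^{-d}$. Its conditional variance is at most $C4^lw_{k,n}^2\eta_k^{-d}$.

By (5), $\max_kw_{k,n}\eta_k^{-d}\le Cn^{-3\nu}$. Hence

$$\mathbb P\big(|M^{n,l}(x,u)|>2^{l-2}n^{-\nu}\big)\le2\exp(-n^\nu/C).$$

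By Lemma 2.2, $M^{n,l}$ is Lipschitz with constant $C2^l\eta_n^{-d-1}$. A grid of size polynomial in $n$ therefore gives $\|M^{n,l}\|\le2^{l-1}n^{-\nu}$, except with probability $Cn^C\exp(-n^\nu/C)$.

Finally, $\rho_kK^k$ is bounded, so $N_n\le C^n$. Take a union bound over $l\le Cn$, and use the least $l$ with $N_{n-1}\le2^l$. □

### 2.4. Convergence Proof.

The next proposition is the maximum principle. It says that the mean targets enter (6) with nonnegative weights, apart from finitely many of them.

**Proposition 2.4.** *Let $K=H_a$ and $\kappa<2a$. There is $k_0$ such that $\mu_{k,n}\ge0$ whenever $n\ge k\ge k_0$.*

**Proof:** Let $g_s$ be the Gaussian density with transform $e^{-s|\xi|^2}$. For $t>0$,

$$\Phi(tz)=1+at^a\int_0^t(1-e^{-sz})s^{-1-a}ds.$$

Since $a<1$, the function $at^a\int_0^tg_s\,s^{-1-a}ds$ has a finite second moment. It is thus the Lévy density of a symmetric Lévy process. The law $B_t$ of this process at an independent exponential time of mean 1 has transform $1/\Phi(t|\xi|^2)$. Consequently $K_k=g_{\eta_k^2}*B_{\eta_k^2}$.

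Let $j\ge2$, $t=\eta_j^2$ and $t'=\eta_{j-1}^2$. Splitting the integral for $\Phi(t'z)$ at $t$ gives

$$\Phi(t|\xi|^2)=(t/t')^a\,\Phi(t'|\xi|^2)+\widehat J(\xi),\qquad J=at^a\int_t^{t'}g_s\,s^{-1-a}ds.$$

Subtract $\alpha_je^{-t|\xi|^2}$ and divide by $\Phi(t|\xi|^2)\Phi(t'|\xi|^2)$. We obtain

$$B_{t'}*(\delta_0-\alpha_jK_j)=B_t*\Big[(t/t')^a\delta_0+(J-\alpha_jg_t)*B_{t'}\Big]. \tag{9}$$

For $t\le s\le t'$ we have $g_s\ge(t/t')^{d/2}g_t$. Hence

$$J\ge(t/t')^{d/2}\big(1-(t/t')^a\big)g_t=\Big(\frac{2ab}{j}+O(j^{-2})\Big)g_t.$$

Since $c<2ab$, the bracket in (9) is a nonnegative measure for large $j$. Apply (9) successively for $j=k+1,\dots,n$. For large $k$, this writes $\mu_{k,n}$ as the convolution of $g_{\eta_k^2}*B_{\eta_n^2}$ with a nonnegative measure. □

We now follow the strategy of Barles and Souganidis [BS91] for monotone numerical schemes.

**Theorem 2.5.** *Assume (2) and (3) with $c<2b$. Take $K=H_a$ with $c/(2b)<a<1$. The following statements hold almost surely.*

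*(i) If $\varphi$ is continuous and $T\varphi\le\varphi-\varepsilon$ for some $\varepsilon>0$, then $\|(Q^n-\varphi)_+\|\to0$. If instead $T\varphi\ge\varphi+\varepsilon$, then $\|(\varphi-Q^n)_+\|\to0$.*

*(ii) Suppose that $T$ preserves continuity and that $T^j\varphi\to Q^*$ uniformly for every continuous $\varphi$. Then $\|Q^n-Q^*\|\to0$.*

*(iii) Suppose that $T$ has a continuous fixed point $Q^*$, and that either $\sup_{x,u}\mathbb E\beta<1$ or $\inf_{x,u}\mathbb EL>0$. Then $\|Q^n-Q^*\|\to0$. If $Q^*$ is Hölder continuous, the error is $O(n^{-s})$ for some $s>0$.*

*(iv) Suppose that $\beta\equiv1$, $p_k\equiv\overline p$, and $T\varphi=\varphi+g$ for a continuous $\varphi$ and a constant $g$, the optimal average cost. Then $Q^n/(c\ln n)\to g$ uniformly.*

*(v) Without further assumptions, for every $(x,u)$,*

$$\liminf TQ^n(y,u)\le\liminf Q^n(y,u)\le\limsup Q^n(y,u)\le\limsup TQ^n(y,u),$$

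*where the limits are taken jointly as $n\to\infty$ and $y\to x$.*

The second case of (iii) includes shortest path problems in which some policies never reach the goal.

**Proof:**

**1. Growth of the iterates.** In (6), replace $\mu_{k,n}$ by $\delta_0$ in the terms $\mu_{k,n}*G^k$ with $k<k_0$. This costs $O(n^{-c})$. By Lemma 2.3 and the Borel–Cantelli lemma,

$$Q^n=\sum_kw_{k,n}\,\widetilde\mu_{k,n}*G^k+R^n,\qquad\|R^n\|\le Bn^{-\nu}N_{n-1}. \tag{10}$$

Here $B$ is finite almost surely, and the $\widetilde\mu_{k,n}$ are probability measures satisfying (7a). The rest of the proof is pathwise.

Let $\tau_n=\sum_k\alpha_k=c\ln n+O(1)$ and $Z_n=\sum_kw_{k,n}(1+\|Q^{k-1}\|)$. Since $\|G^k\|\le1+\|Q^{k-1}\|$, we have

$$\|Q^n\|\le Z_n+\|R^n\|,\qquad Z_{n+1}\le Z_n+\alpha_{n+1}(1+\|R^n\|).$$

As $Bn^{-\nu}\le1/2$ eventually, it follows that

$$N_n\le B'+2\tau_n+2B\sum_{k<n}\alpha_{k+1}k^{-\nu}N_k$$

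for a finite $B'$. Gronwall's lemma gives $N_n=O(\ln n)$, and so $\|R^n\|=O(n^{-\nu/2})$.

We record two facts. First, (7a) shows that for continuous $\varphi$,

$$\sum_kw_{k,n}\|\widetilde\mu_{k,n}*\varphi-\varphi\|\to0. \tag{11}$$

The rate is polynomial if $\varphi$ is Hölder continuous. Second, for $d_n\ge0$, $0\le q<1$ and $s>0$,

$$d_n\le q\sum_kw_{k,n}d_{k-1}+O(n^{-s})\quad\Longrightarrow\quad d_n=O(n^{-s'})\ \text{ for some }s'>0. \tag{12}$$

Indeed, the sum $Z_n$ in (12) satisfies $Z_{n+1}\le(1-(1-q)\alpha_{n+1})Z_n+O(n^{-1-s})$.

**2. Proof of (i).** Let $d_n=\|(Q^n-\varphi)_+\|$. By (1), $G^k\le\varphi+d_{k-1}-\underline\pi\varepsilon$. Put $Z_n=\sum_kw_{k,n}(d_{k-1}-\underline\pi\varepsilon)$. Equations (10) and (11) give $d_n\le(Z_n)_++o(1)$. Thus, for large $n$,

$$Z_{n+1}\le(Z_n)_+-\alpha_{n+1}\underline\pi\varepsilon/2.$$

Since $\sum\alpha_n=\infty$, we eventually have $Z_n\le0$, and $d_n\to0$. The other assertion is symmetric.

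**3. Proof of (ii).** Let $\varphi=Q^*+\varepsilon$, and choose $j\ge1$ with $T^j\varphi\le\varphi-\varepsilon/2$. The function

$$\psi=\min_{0\le i<j}\Big(T^i\varphi+\frac{i\varepsilon}{2j}\Big)$$

is continuous and at most $Q^*+\varepsilon$. By (1), $T\psi\le\psi-\varepsilon/(2j)$. So (i) gives $Q^n\le Q^*+\varepsilon+o(1)$. For the lower bound, use $\max_{0\le i<j}(T^i(Q^*-\varepsilon)-i\varepsilon/(2j))$ with $j$ large.

**4. Proof of (iii).** In the first case, apply (i) to $Q^*\pm\varepsilon$. In the second, let $\ell=\inf\mathbb EL$. For $0\le\varepsilon\le1$,

$$T\big((1\pm\varepsilon)Q^*\big)=(1\pm\varepsilon)Q^*\mp\varepsilon\,\mathbb EL, \tag{13}$$

so (i) applies to $(1\pm\varepsilon)Q^*$. Evaluating $Q^*=TQ^*$ at a minimum of $Q^*$ also shows that $Q^*\ge\ell$.

For the rate, take $\psi=1$ and $q=1-\underline\pi(1-\sup\mathbb E\beta)$ in the first case. Take $\psi=Q^*$ and $q=1-\underline\pi\ell/\|Q^*\|$ in the second. Let $d_n=\|(Q^n-Q^*)/\psi\|$. Once $d_{k-1}\le1$, the contraction property or (13) gives $|G^k-Q^*|\le q\,d_{k-1}\psi$. Now use (10), (11) and (12).

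**5. Proof of (iv).** Let $d_n=\|Q^n-\varphi-g\tau_n\|$. The target $G^k=TQ^{k-1}$ is within $d_{k-1}$ of $\varphi+g(\tau_{k-1}+1)$. Moreover $\sum_kw_{k,n}(\tau_{k-1}+1)=\tau_n$. Hence $d_n\le Z_n+o(1)$, where $Z_n=\sum_kw_{k,n}d_{k-1}$. It follows that $Z_{n+1}\le Z_n+o(\alpha_{n+1})$, and so $d_n=o(\tau_n)$.

**6. Proof of (v).** Take a real number $r>\limsup TQ^n(y,u)$. For large $k$, $TQ^k(\cdot,u)\le r$ on a fixed neighbourhood of $x$. Choose a Lipschitz $\chi\ge0$ which vanishes near $x$ and is at least 1 outside that neighbourhood. By step 1, for $B$ large enough,

$$TQ^k(\cdot,u)\le\varphi_k:=r+B\ln(k+2)\,\chi\qquad\text{for all large }k.$$

Let $d_k=\|(Q^k(\cdot,u)-\varphi_k)_+\|$. For large $k$ and $n\ge k$, we have $G^k(\cdot,u)\le\varphi_n+(1-\underline\pi)d_{k-1}$. Also $\widetilde\mu_{k,n}*\varphi_n\le\varphi_n+O(\eta_k\ln n)$. By (10) and (12), $d_n\to0$. This proves the last inequality, and the first is symmetric. □

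### 2.5. Divergence Proof.

**Theorem 2.6.** *Let $\mathbb U=\{0,1\}$, let one pair $(X,U)$ be drawn uniformly and independently at each step, and assume (3). Suppose that either*

*(a) $c>2b$ and $K$ is any kernel, or*

*(b) $c>0$ is arbitrary, $K\ge0$, and $\int e^{s|x|}K(x)dx<\infty$ for every $s$.*

*For each $\varepsilon>0$ there is a problem with the following properties. The factor $\beta$ is bounded by a constant $\gamma<1$, the operator $T$ preserves Lipschitz continuity, and $Q^*\equiv1$. Yet, for some $s>0$, with probability at least $1-\varepsilon$,*

$$\min_uQ^n(0,u)\le-n^s\qquad\text{for all large }n.$$

We first find a chain of transitions that turns a positive input into a negative output. We then repeat this chain at all scales, so that the minimum over controls accumulates the errors. That a minimization can accumulate approximation errors was pointed out in [TS93].

Let $\chi_1,\dots,\chi_D:\mathbb R^d\to[0,1]$ be Lipschitz functions with compact support in $\mathbb R^d\setminus\{0\}$. Given $r>0$, define

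$$I^i_{k,n}=\int\chi_i(x/r)\,\mu_{k,n}(x)dx,\qquad A_0^n=1,\qquad A_i^n=\sum_kw_{k,n}I^i_{k,n}A_{i-1}^{k-1}. \tag{14}$$

By (7a), these numbers are bounded uniformly in $r$, $k$ and $n$.

**Lemma 2.7.** *In cases (a) and (b), one can choose $D$, the functions $\chi_i$ and $\lambda\in(0,1)$ so that $A_D^n\le-\lambda$ whenever $r\le\lambda$ and $1\le r/\eta_n\le1+\lambda$.*

**Proof:** For $0\le t\le1$, define

$$\widehat\mu^{\,t}(\xi)=\widehat K(\xi)\exp\Big(\kappa\int_t^1\big(1-\widehat K(s\xi)\big)\frac{ds}s\Big).$$

If $k\to\infty$ and $\eta_n/\eta_k\to t$, then (8) tends to $\widehat\mu^{\,t}$ pointwise. Bounded subsets of the Schwartz space are relatively compact, so convergence holds in that space. For the same reason, the family $(\mu^t)$ is bounded and continuous there.

The measures $\sum_kw_{k,n}\delta_{\eta_n/\eta_k}$ tend weakly to $\kappa t^{\kappa-1}dt$ on $[0,1]$. By induction on $i$, if $r\to0$ and $\eta_n/r\to h\in(0,\infty)$, then $A_i^n\to A_i(h)$, where $A_0=1$ and

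$$A_i(h)=\int_0^1\kappa t^{\kappa-1}A_{i-1}(h/t)\int\chi_i(hx/t)\,\mu^t(x)\,dx\,dt. \tag{15}$$

It therefore suffices to achieve $A_D(1)<0$.

**Case (a).** Take $D=1$. Then $A_1(1)=\int\chi_1\Sigma$, where

$$\Sigma(x)=\int_0^1\kappa t^{\kappa+d-1}\mu^t(tx)\,dt$$

is integrable and has integral 1. For $\xi\ne0$,

$$\widehat\Sigma(\xi)=\int_0^1\kappa\widehat K(\xi/t)\exp\Big(-\kappa\int_1^{1/t}\widehat K(s\xi)\frac{ds}s\Big)\frac{dt}t=1-\exp\Big(-\kappa\int_1^\infty\widehat K(s\xi)\frac{ds}s\Big).$$

The last integral equals $\ln(1/|\xi|)+O(1)$ as $\xi\to0$. Hence $1-\widehat\Sigma(\xi)=O(|\xi|^\kappa)=o(|\xi|^2)$.

If $\Sigma$ were nonnegative, Fatou's lemma would give $\int|x|^2\Sigma=0$, which is impossible for a probability density. So $\Sigma$ is negative on a set of positive measure, and a suitable $\chi_1$ exists.

**Case (b).** We may assume $\kappa\le2$. For $s>0$, put

$$F(s)=\int e^{sx_1}K(x)dx>1,\qquad y(s)=\kappa\int_0^s(F(t)-1)\frac{dt}t>0.$$

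The function $Fe^{-y}$ extends to an even entire function, and its Taylor coefficients are $\int x_1^{2l}\mu^0/(2l)!$. If they were all nonnegative, we would have $F\ge e^y$, and thus $sy'\ge\kappa y^2/2$. Integrating gives $1/y(1)\ge(\kappa/2)\ln s$ for all $s>1$, which is absurd. Hence

$$M:=\int x_1^{2l}\mu^0(x)dx<0\qquad\text{for some }l\ge1.$$

Let $\vartheta=(2l-\kappa)/(D-1)$. Take $D$ so large that $\vartheta<d$ and $\int|x|^{-\vartheta}\mu^t>0$ for all $t$. This is possible because these integrals tend to 1, uniformly in $t$, as $\vartheta\to0$.

For the moment, use $\chi_i(x)=|x|^{-\vartheta}$ in (15) for $i<D$. By homogeneity, $A_{D-1}(h)=A\,h^{\kappa-2l}$ with $A>0$. Take $\chi_D(x)=x_1^{2l}\psi(x/R)$, where $\psi\ge0$ is a smooth compactly supported cutoff equal to 1 near 0. Then

$$A_D(1)=\kappa A\int_0^1\Big[\int x_1^{2l}\,\psi\Big(\frac{x}{tR}\Big)\mu^t(x)dx\Big]\frac{dt}t.$$

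The bracket has modulus at most $C\min(1,tR)$. It tends to $M$ when $t\to0$ and $tR\to\infty$. So $A_D(1)\to-\infty$ as $R\to\infty$, and we fix $R$ with $A_D(1)<0$.

Multiply each $\chi_i$ by Lipschitz cutoffs, compactly supported in $\mathbb R^d\setminus\{0\}$ and increasing to 1 there. The iterated integrals (15) converge absolutely, so dominated convergence preserves the sign of $A_D(1)$. Finally, divide each $\chi_i$ by its maximum. □

**Proof of Theorem 2.6:** Fix the objects of Lemma 2.7. Choose $R\ge1$ so that all $\chi_i$ are supported in $\{1/R\le|x|\le R\}$. We shall take $\delta$, $r_0$ and $1-\gamma$ small, in that order. Constants $C$ do not depend on these parameters. The notation $o(1)$ refers to $\delta\to0$ and is uniform in all indices.

**1. The problem.** For $j\ge0$ and $0\le i\le D$, put

$$r_j=\delta^{3j}r_0,\qquad x_{j,i}=\big((D-i)\delta^{-2}r_j,0,\dots,0\big),$$

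where $r_0\le\delta^3\min(\lambda,\eta_1)$. We call $j$ the *level*, and note that $x_{j,D}=0$. From a state $x$, the next state is 0 and $\beta=\gamma$, with three exceptions at each level.

- **(E1)** For $1\le i<D$ and either control, the next state is $x_{j,i-1}$ with probability $\chi_i((x-x_{j,i})/r_j)$.
- **(E2)** The same rule holds for $i=D$, under control 1 only.
- **(E3)** For either control, with probability $\min\big(1,(2-\delta|x-x_{j,0}|/r_j)_+\big)$, the next state is $x_{j-1,0}$. When $j=0$, this event instead sets $\beta=0$.

For small $\delta$, the supports of these probabilities, which we call *zones*, are disjoint and lie in $S$. Set $L=1-\beta$. Then $T$ is a $\gamma$-contraction with fixed point 1.

At level $j$, the probabilities are $C/r_j$-Lipschitz and the destinations are within $D\delta^{-5}r_j$ of the origin. As the zones are disjoint, $T$ preserves Lipschitz continuity.

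Put $e^n=1-Q^n$, $v^n(x)=\max_ue^n(x,u)$ and $v_n=v^n(0)$. Equation (6) becomes

$$e^n=w_{0,n}+\sum_kw_{k,n}\,\mu_{k,n}*Y^k-M^n,\qquad Y^k(x,u)=\mathbb E_W\big[\beta\,v^{k-1}(f(x,u,W))\big]. \tag{16}$$

Outside the zones, $Y^k=\gamma v_{k-1}$. We shall follow the average

$$m_n=w_{0,n}+\sum_kw_{k,n}v_{k-1},\qquad m_0=1,\qquad m_{n+1}=m_n+\alpha_{n+1}(v_n-m_n).$$

**2. The noise.** Let $\zeta_n=\max(n,n_1)^{-\nu}$. Choose $n_1$ so that $\zeta_n\le\delta$ and $\sum_n\alpha_{n+1}\zeta_n\le\delta$. We also require the bound of Lemma 2.3 to hold for all $n>n_1$ with probability at least $1-\varepsilon/2$. This choice does not depend on $r_0$ or $\gamma$.

For small $r_0$, the first $n_1$ drawings avoid the zones with probability at least $1-\varepsilon/2$. On that event, for $k\le n\le n_1$, both $Q^n$ and $\mu_{k,n}*TQ^{k-1}$ tend uniformly to zero as $r_0\to0$ and $\gamma\to1$. By (6), so does $M^n$. We can thus arrange that, with probability at least $1-\varepsilon$,

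$$\|M^n\|\le\zeta_nN_n\qquad\text{for all }n.$$

We work on this event from now on. We also take $\gamma$ so close to 1 that

$$(1-\gamma)\Big(1+\sum_{n:\,\eta_n\ge r_0}\alpha_{n+1}\Big)\le\delta. \tag{17}$$

**3. Values at the points $x_{j,i}$.** Let $\theta=\min(1,\nu/b)$ and $\omega_{j,n}=(\delta\eta_n/r_j)^\theta$. By (5),

$$\sum_kw_{k,n}\omega_{j,k-1}\le C\omega_{j,n},\qquad w_{0,n}+\zeta_n\le C\omega_{j,n}. \tag{18}$$

On the ball of radius $r_j/\delta$ about $x_{j,0}$, the target $Y^k$ equals $\gamma v^{k-1}(x_{j-1,0})$, or 0 if $j=0$. So (7a) and (16) give

$$|e^n(x_{j,0},u)|\le\sum_kw_{k,n}|v^{k-1}(x_{j-1,0})|+C_0N_n\omega_{j,n},$$

with the sum omitted for $j=0$. Since $\omega_{j-1,n}=\delta^{3\theta}\omega_{j,n}$, induction on $j$ yields, for small $\delta$,

$$|e^n(x_{j,0},u)|\le2C_0N_n\omega_{j,n}. \tag{19}$$

For $1\le i<D$, the ball of radius $\delta^{-2}r_j/2$ about $x_{j,i}$ meets only the zone centred at that point. Taking $r=r_j$ in (14), we get

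$$e^n(x_{j,i},u)=m_n-\sum_kw_{k,n}I^i_{k,n}\big(v_{k-1}-v^{k-1}(x_{j,i-1})\big)+O\big(N_n(\delta+\omega_{j,n})\big). \tag{20}$$

Now consider the origin. The zones (E1) and (E3) of level $j$ have volume at most $C(r_j/\delta)^d$, and lie at distance at least $\delta^{-2}r_j/2$ from it. By (7b), their $|\mu_{k,n}|$-mass, reflections included, is at most $C\delta\min(y_j,1/y_j)$, where $y_j=\delta^{-2}r_j/\eta_k$. The sum over $j$ is at most $C\delta\min(1,y_0)$. Therefore

$$|e^n(0,0)-m_n|\le C\epsilon_nN_n,\qquad \epsilon_n:=1-\gamma+\zeta_n+\delta\min(1,\delta^{-2}r_0/\eta_n)\le3\delta. \tag{21}$$

Formula (20) also holds for $i=D$ and $u=1$, provided that $1\le r_j/\eta_n\le1+\lambda$. Indeed, the zones (E1) and (E3) have mass $O(\delta)$. The other zones (E2), and all reflected zones, lie in $\{|x|\le R\delta^3r_j\}$ or in $\{|x|\ge\delta^{-3}r_j/R\}$. By Lemma 2.2, these sets have mass $O(\delta)$ and $O(\omega_{j,k})$.

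**4. A bound on the whole function.** Consider the property

$$(P_n)\qquad v_k\ge0\ \text{ for }k<n,\qquad m_k\ge m_l/2\ \text{ for }l\le k\le n.$$

It holds for $n=0$. Assume $(P_n)$. Then $m_n\ge1/2$, and $\sum_{k\le l}w_{k,l}|v_{k-1}|\le m_l\le2m_n$ for $l\le n$. By (18)–(20) and induction on $i<D$,

$$|e^l(x_{j,i},u)|\le Cm_n+CN_n(\delta+\omega_{j,l})\qquad(l\le n).$$

Fix $k\le n$. The states that can be sent to some $x_{j,i}$ with $i<D$ and $r_j<\delta^{1/2}\eta_k$ form a set of volume at most $C\delta^{d/2}\eta_k^d$. Outside this set, the preceding bound gives

$$|Y^k|\le v_{k-1}+Cm_n+o(1)N_n.$$

By (7b) and (16), $N_n\le Cm_n+o(1)N_n$, and hence $N_n\le Cm_n$. Writing $v_n=(1+E_n)m_n$ and using (21), we obtain

$$-C\epsilon_n\le E_n\le C,\qquad \ln\frac{m_{n+1}}{m_n}\ge\frac{\alpha_{n+1}(E_n)_+}{C}-C\alpha_{n+1}\epsilon_n. \tag{22}$$

In particular, $v_n\ge m_n/2>0$.

Divide time into the initial period, where $\eta_n>\delta^{-3/2}r_0$, and the consecutive periods

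$$J_j=\{n:\ \delta^{3/2}<\eta_n/r_j\le\delta^{-3/2}\},\qquad j\ge0.$$

By (17), (21) and the choice of $n_1$, on each period, including the initial one,

$$\sum\alpha_{n+1}\epsilon_n\le C\delta\ln(1/\delta)=o(1). \tag{23}$$

**5. The gain in one period.** Suppose that $(P_n)$ holds throughout $J_j$, and put

$$\Gamma=\sum_{n\in J_j}\alpha_{n+1}(E_n)_+.$$

We claim that $\Gamma$ is bounded below by a positive constant independent of $j$ and $\delta$. We may assume $\Gamma\le1$.

Let $\overline m$ be the value of $m_n$ at the start of $J_j$. Since $m_{n+1}=m_n(1+\alpha_{n+1}E_n)$, equations (22) and (23) give

$$\max_{n\in J_j}|m_n-\overline m|+\sum_{n\in J_j}\alpha_{n+1}|v_n-m_n|\le\big(C\Gamma+o(1)\big)\overline m.$$

Also $N_n\le C\overline m$ for $n\le\max J_j$. Before $J_j$ we have $\omega_{j,n}\ge1$. Put $\mathcal E_n=(\Gamma+o(1)+\omega_{j,n})\overline m$. Using $w_{k,n}\le\alpha_k$ and (18), we find, for all $n\le\max J_j$,

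$$|m_n-\overline m|+\sum_kw_{k,n}|v_{k-1}-\overline m|\le C\mathcal E_n.$$

By (18), averaging with the weights $w_{k,n}$ preserves a bound of this form. Equations (14), (19) and (20) thus give, by induction on $i<D$,

$$e^n(x_{j,i},u)=(1-A_i^n)\,\overline m+O(\mathcal E_n).$$

When $1\le r_j/\eta_n\le1+\lambda$, the same holds for $i=D$ and $u=1$, and $\omega_{j,n}=o(1)$. For these indices, Lemma 2.7 gives

$$v_n-m_n\ge\big(\lambda-C\Gamma-o(1)\big)\overline m.$$

They belong to $J_j$, and their steps $\alpha_{n+1}$ sum to $\kappa\ln(1+\lambda)+o(1)$. Hence $\Gamma\ge C^{-1}(\lambda-C\Gamma-o(1))$, which proves the claim.

**6. Conclusion.** Fix $\delta$ small enough. By (22), (23) and step 5, $\ln m_n$ increases by a fixed positive amount over each complete period $J_j$. Over part of a period, or over the initial period, it loses at most $o(1)$.

A time interval consists of complete periods $J_j$ and at most two other pieces. Its total loss is therefore less than $\ln2$. Thus $(P_n)$ implies $(P_{n+1})$, and the property holds for all $n$.

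The number of periods completed by time $n$ is of order $\ln n$. So $m_n$ grows at least like a positive power of $n$. Finally, $\min_uQ^n(0,u)=1-v_n\le1-m_n/2$. □

*Remark 2.8.* **The price of the maximum principle.** When $c<2b$, the total step $\tau_n$ is at most $(2/d)\ln n+O(1)$. Step 1 of the proof of Theorem 2.5 then gives $\|Q^n\|\le\tau_n+O(1)$, so long tasks are learnt very slowly. Theorem 2.6 shows that, within (3), no choice of kernel removes this restriction.

The restriction comes from the additive form of the update. If one also adds $\alpha_k(K_k*Q^{k-1}-Q^{k-1})$ at step $k$, then (6) holds with $\mu_{k,n}=K_k$. The proof of Theorem 2.5 then applies to every nonnegative kernel and every $c$, but the update is no longer local.

We have not settled the case $c=2b$ for all kernels, nor classified all the kernels that succeed when $c<2b$.

## 3. The Mountain Car Task

In this task [SB98, Example 8.2], the state $s=(x,\dot x)$ lies in $[-1.2,0.5]\times[-0.07,0.07]$, which we identify with $S$ by an affine map. For $u\in\{-1,0,1\}$, the new velocity $\dot x'$ is

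$$\dot x+0.001u-0.0025\cos(3x),$$

clipped to its range. Put $x'=x+\dot x'$. If $x'\ge0.5$, the goal is reached and $\beta=0$. Otherwise $\beta=1$, and the next state is $(x',\dot x')$, or $(-1.2,0)$ if $x'\le-1.2$. Every transition costs 1.

Let $Q^*(s,u)$ be the least number of transitions needed to reach the goal when the first control is $u$, and let $V^*=\min_uQ^*$. The finite values of these functions are integers, so uniform approximation by continuous functions is impossible. Call a transition *grazing* if $x'$ is exactly $-1.2$ or $0.5$. Near a non-grazing transition, $\beta$ is constant and, when $\beta=1$, the next state is continuous.

At step $k$, draw an initial state uniformly and follow the $\varepsilon$-greedy policy of $Q^{k-1}$, with $\varepsilon>0$ fixed. End the episode after $P$ transitions, or after the first transition that reaches the goal or activates a bound.

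Without the bounds, each control acts by a composition of two shears, which preserves area. The bound on the density of the current state is therefore multiplied by at most 3 at each transition. Thus (2) holds with $\underline p=\varepsilon/(3|S|)$ and $\overline p=3^P/|S|$.

**Corollary 3.1.** *Run Algorithm 2.1 with these on-policy episodes, and with the kernel and schedule of Theorem 2.5. Almost surely, the following holds for every state $s$ with $V^*(s)<\infty$ from which no sequence of at most $V^*(s)$ transitions grazes:*

$$\min_uQ^n(s,u)\to V^*(s),$$

*and, for all large $n$, the greedy policy of $Q^n$ drives the car from $s$ to the goal in exactly $V^*(s)$ steps.*

**Proof:** Let $\underline Q(s,u)$ and $\overline Q(s,u)$ be the lower and upper limits of $Q^n(s',u)$ as $n\to\infty$ and $s'\to s$. Suppose that no sequence of at most $j$ transitions beginning with $(s,u)$ grazes. We prove by induction on $j$ that

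$$\underline Q(s,u)\ge\min\big(Q^*(s,u),j+1\big),\qquad \overline Q(s,u)\le Q^*(s,u)\ \text{ if }Q^*(s,u)\le j. \tag{24}$$

Since $T0=1$, Theorem 2.5(i) gives $Q^n\ge-o(1)$ uniformly. Hence $TQ^n\ge1-o(1)$, and Theorem 2.5(v) proves the case $j=0$.

Let $j\ge1$. If the first transition reaches the goal, then $TQ^n(\cdot,u)=1$ near $s$. Otherwise, for $s'$ near $s$,

$$TQ^n(s',u)=1+\min_vQ^n(f(s',u),v),$$

and $f(\cdot,u)$ is continuous at $s$. In both cases, (24) follows from Theorem 2.5(v) and the induction hypothesis.

Now take $j=V^*(s)$. The values $Q^n(s,u)$ of the optimal controls tend to $j$, while those of the other controls have lower limit at least $j+1$. The greedy control at $s$ is therefore eventually optimal. The same argument applies at each of the finitely many states on optimal trajectories from $s$. □
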